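# A short proof of $\mathcal L_p$ stability in expectation, for finite $p$, of multi-link wireless networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often a wireless network must transmit to keep a feedback loop stable is a basic design question. Maass, Nešić, Postoyan, Varma and Lasaulce consider non-linear plants with Poisson transmission times, uniformly random scheduling and independent packet losses on several links. Their main theorem states that a linear growth bound on the network-induced error, together with a finite $\mathcal L_p$ gain of the plant–controller subsystem, yields $\mathcal L_p$ stability in expectation at a suitable transmission rate. Their argument uses cover times, products of random matrices and a small-gain theorem. In this paper, we prove the theorem under the same hypotheses, for every finite $p\ge1$, by a single energy balance. The proof gives a closed-form sufficient rate, which for $p\ge2$ cannot be lowered over this class of systems. We show that the remaining case of the statement, $p=\infty$, is false. The same balance proves the companion theorem on deterministic schedules for $p=1$, and for other finite $p$ under an additional moment condition that cannot be omitted when $p\ge2$.

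## 1 Introduction

In a wireless networked control system (WNCS), the plant and the controller exchange data over a shared medium that serves one node at a time and loses packets. In the emulation approach [3], the controller is designed for perfect communication. One then looks for a transmission rate at which stability survives the network.

For non-linear systems with Poisson transmissions, Tabbara and Nešić [2] studied this question in terms of $\mathcal L_p$ stability in expectation, with one success probability for the whole network. Maass et al. [1] allow each link its own probability. Their main stability result, [1, Theorem 1], concerns random scheduling, and [1, Theorem 2] is its counterpart for deterministic schedules.

The proof of the former starts from the generating function of the cover time, which is the number of transmissions needed to update every node. It then estimates a product of reset matrices and matrix exponentials over one cover, derives a gain for the error subsystem, and closes the loop with a small-gain theorem. For the product estimate and the gain it refers to [2, Lemma 9.1 and Theorem 9.4]. We are not aware of another proof.

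A different line of work averages a Lyapunov function over single transmissions. Hespanha and Teel [4] obtain mean-square stability in this way under renewal transmissions and packet drops. Ren et al. [5] use protocols that contract a Lyapunov function in the mean, with bounded transmission intervals, and obtain stability in probability. We borrow this averaging idea, together with the classical fact that Poisson arrivals see time averages [6].

Our observation is that these two ingredients already suffice under the input–output hypotheses of [1], which provide no Lyapunov function for the plant. Transmissions cannot remove more of the error's energy than was present initially or was supplied by the flow, and both sides of this balance are controlled by the $\mathcal L_p$ norm of the error. Our contributions are as follows.

- We prove [1, Theorem 1] for every real $p\in[1,\infty)$, with an explicit rate (Theorem 1). The whole proof is Appendix A. It uses no cover times, matrix products, interpolation or small-gain theorem, and no result of [1] or [2].
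- We show that [1, Theorem 1] is false for $p=\infty$, and that for $p\ge2$ our threshold is the smallest one valid for all systems with the given constants (Proposition 2). In particular, the rate must depend on $p$. A similar dependence on the moment is known for stabilisation over noisy channels [7].
- We prove [1, Theorem 2] for $p=1$, and for finite $p>1$ under a moment condition that round robin satisfies (Theorem 2). Without that condition, the statement fails for $p\ge2$ (Proposition 3).

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. The vector $\overline v$ has entries $|v_i|$, and $\preceq$ is the entrywise order. With $p$ fixed, $\|v\|_t$ is the $\mathcal L_p$ norm of a signal $v$ on $[0,t]$. We put $0^0=1$.

## 2 Setup description

We recall the setting of [1].

### 2.1 Plant and controller

The plant and the controller are
$$\dot x_{\rm p}=f_{\rm p}(x_{\rm p},\hat u,w),\quad y=g_{\rm p}(x_{\rm p}),\qquad \dot x_{\rm c}=f_{\rm c}(x_{\rm c},\hat y,w),\quad u=g_{\rm c}(x_{\rm c}).$$
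The disturbance $w\in\mathcal L_p$ is deterministic, and $\hat y,\hat u$ are the values available at the receivers. Between transmissions, $\dot{\hat y}$ and $\dot{\hat u}$ are given by holding functions of $(x_{\rm p},x_{\rm c},\hat y,\hat u,w)$.

### 2.2 Wireless network

The network-induced error $e=(\hat y-y,\hat u-u)$ is split into $N$ nodes, and node $n$ is split into links $e_{n,1},\dots,e_{n,\ell_n}$. At each transmission time $t_k$, $k\ge0$, one node is scheduled. Link $i$ of that node has its error reset to zero if $\theta_{n,i}(k)=1$, and keeps its error otherwise.

**Standing Assumption 1.** With $t_{-1}=0$, the gaps $\tau_k=t_k-t_{k-1}$ are exponential with rate $\lambda$. The variables $\theta_{n,i}(k)$ are Bernoulli with mean $f_{n,i}$. All these variables and the scheduling decisions are mutually independent. □

We write $f_n=f_{n,1}\cdots f_{n,\ell_n}$.

## 3 Stochastic hybrid model

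With $x=(x_{\rm p},x_{\rm c})$ and $z=(x,e)$, the WNCS takes the form
$$\begin{aligned}\dot x&=\mathbf f(x,e,w),&\dot e&=\mathbf g(x,e,w)&&\text{between transmissions},\\ x(t_k^+)&=x(t_k),&e(t_k^+)&=Q(k)e(t_k).\end{aligned}\tag{1}$$
Here $Q(k)$ is diagonal, with zeros on the links reset at $t_k$ and ones elsewhere.

Let $\mathcal F_k=(\tau_j,Q(j))_{j<k}$ be the history before the $k$-th gap. Then $\mathcal F_k$, $\tau_k$ and $Q(k)$ are independent. We call a process $Z$ *causal* if there are measurable functions $\varphi_k$ such that
$$Z(t_{k-1}+s)=\varphi_k(s,\mathcal F_k),\qquad 0<s\le\tau_k.$$
As in [1], solutions start from a given $z(0)$, are considered for all $t\ge0$, and are constructed by following the flow until the next transmission. They are therefore causal.

## 4 Underlying scheduling protocols

### 4.1 Stochastic protocols

A stochastic protocol draws the scheduled node uniformly at random. Each link is then reset, at each transmission, with probability at least
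$$q:=\frac1N\min_{n,i}f_{n,i}.\tag{2}$$
The *cover time* $T$ is the number of transmissions until every node has had a transmission in which all its links succeed. The protocol is *a.s. covering* if cover times are almost surely finite, which is equivalent to $q>0$.

### 4.2 Deterministic protocols

A deterministic protocol follows a fixed schedule, so $Q(k)$ is random only through the losses.

**Definition 1.** The protocol is *a.s. UGES* with Lyapunov function $W$ if there are constants $a_1,a_2>0$, $\bar\kappa<1$ and independent random variables $\kappa_k\ge0$ such that, for all $k$ and $e$,
$$a_1|e|\le W(k,e)\le a_2|e|,\qquad W(k+1,Q(k)e)\le\kappa_kW(k,e),\qquad \mathbb E\kappa_k\le\bar\kappa.\tag{3}$$

## 5 Stability results

**Definition 2.** A system with state $z$ is *$\mathcal L_p$ stable in expectation* from $\mathscr U$ to $\mathscr Y$ with gain $\gamma$ if, for some $K\ge0$, all inputs, all solutions and all $t\ge0$,
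$$\mathbb E\|\mathscr Y\|_t\le K|z(0)|+\gamma\,\mathbb E\|\mathscr U\|_t.\tag{4}$$

### 5.1 Stability under stochastic scheduling

To state the rate conditions of [1] for a matrix $A$ and a gain $\gamma$, put
$$\pi_n=\frac{(N-n+1)f_n}{N},\qquad S=\sum_{n=1}^N\frac1{\pi_n},\qquad \rho_\lambda=\prod_{n=1}^N\Big(1-\frac{|A|}{\lambda\pi_n}\Big)^{-1}-1.$$
The conditions are
$$\lambda>\frac{|A|}{\min_n\pi_n},\qquad \frac{S\gamma(1+\rho_\lambda)}{(\lambda-|A|)(1-\rho_\lambda)}<1.\tag{5}$$

**Theorem 1.** *Let $p\in[1,\infty)$, and assume the following for system (1).*

*(i) The protocol is stochastic and a.s. covering.*

*(ii) There are a symmetric matrix $A$ with non-negative entries, a map $G$ and a matrix $E$ such that $\overline{\mathbf g}(x,e,w)\preceq A\overline e+G(x)+E\overline w$ for all $(x,e,w)$.*

*(iii) The $x$-subsystem is $\mathcal L_p$ stable in expectation from $(e,w)$ to $G(x)$ with gain $\gamma$.*

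*Then (1) is $\mathcal L_p$ stable in expectation from $w$ to $(G(x),e)$, with finite gain, for every*
$$\lambda>\max\{p,2\}\,\frac{|A|+\gamma}{q}.\tag{6}$$
*This remains true with $(\mathbb E\|\mathscr Y\|_t^p)^{1/p}$ on the left of (4). In particular, there is a rate that satisfies (5) and gives this stability property.*

**PROOF:** See Appendix A. ∎

Items (i)–(iii) are the hypotheses of [1, Theorem 1], and the last sentence is its conclusion.

The $x$-subsystem is an ordinary differential equation with input $(e,w)$, and deterministic inputs are admissible in (4). Hence (iii) is equivalent to
$$\|G(x)\|_t\le K|x(0)|+\gamma\|(e,w)\|_t\quad\text{for every input and every }t.\tag{7}$$
In particular, (7) holds along each sample path of (1).

For $p=1$, the same argument also gives a bound in terms of the cover time.

**Proposition 1.** *For $p=1$, condition (6) in Theorem 1 may be replaced by $\lambda>(|A|+\gamma)\,\mathbb ET$.*

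**PROOF:** See Appendix B. ∎

To compare with [1], suppose that (5) holds and that $\rho_\lambda<1$, as the proof there requires. The product defining $\rho_\lambda$ gives $\rho_\lambda\ge|A|S/\lambda$. Hence $\gamma S<\lambda(1-\rho_\lambda)\le\lambda-|A|S$, that is,
$$\lambda>(|A|+\gamma)S.\tag{8}$$
If the $f_n$ are equal, $T$ is a sum of geometric variables with parameters $\pi_n$, so $\mathbb ET=S$. In that case Proposition 1 covers every such rate.

### 5.2 Stability under deterministic scheduling

Along a solution, $W$ denotes the signal equal to $W(k,e(t))$ on $(t_{k-1},t_k]$.

**Theorem 2.** *Let $p\in[1,\infty)$, let $\mathbf g$ be continuous, and assume the following for system (1).*

*(i) The protocol is deterministic and a.s. UGES, each $W(k,\cdot)$ is locally Lipschitz, and $\bar\kappa_p:=\sup_k\mathbb E\kappa_k^p<1$.*

*(ii) For some $L\ge0$ and $\tilde y=G(x)+Ew$, we have $\langle\partial W/\partial e,\mathbf g(x,e,w)\rangle\le LW(k,e)+|\tilde y|$ for all $k,x,w$ and almost all $e$.*

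*(iii) The $x$-subsystem is $\mathcal L_p$ stable from $(W,w)$ to $\tilde y$ with gain $\gamma$, that is, $\|\tilde y\|_t\le K|x(0)|+\gamma\|(W,w)\|_t$.*

*Then (1) is $\mathcal L_p$ stable in expectation from $w$ to $(G(x),W)$, with finite gain, for every $\lambda>p(L+\gamma)/(1-\bar\kappa_p)$. All sufficiently large rates also satisfy the conditions of [1, Theorem 2], namely*
$$\lambda>\frac L{1-\bar\kappa},\qquad \frac{\gamma}{\lambda-L}\sum_{j\ge0}\Big(\frac\lambda{\lambda-L}\Big)^j\prod_{k<j}\mathbb E\kappa_k<1.\tag{9}$$

**PROOF:** See Appendix C. ∎

The regularity of $\mathbf g$ and $W$ is what allows (ii) to be used along solutions, and is left implicit in [1]. The condition $\bar\kappa_p<1$ is an addition. It follows from (3) if $p=1$. It also follows for every $p$ if $\kappa_k\le1$, as for the round robin protocol in [1]. When $p=1$ and $\mathbb E\kappa_k=\bar\kappa$ for all $k$, our rate condition is exactly (9).

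### 5.3 Limits of the stability results

**Proposition 2.** *Fix a network with a stochastic a.s. covering protocol, and numbers $a,\gamma\ge0$ with $a+\gamma>0$. Among the linear systems (1) that satisfy (i)–(iii) of Theorem 1 with $|A|=a$ and gain $\gamma$:*

*(a) for $p=\infty$, there is one that is not $\mathcal L_\infty$ stable in expectation from $w$ to $e$ at any rate $\lambda>0$;*

*(b) for each $p\in[1,\infty)$ and each $\lambda<p(a+\gamma)/q$, there is one that is not $\mathcal L_p$ stable in expectation from $w$ to $e$ at rate $\lambda$.*

**PROOF:** See Appendix D. ∎

By (a), Theorem 1 covers every exponent for which [1, Theorem 1] is true.

That theorem asserts the existence of a rate, but one might also read it as saying that *every* rate with (5) and $\rho_\lambda<1$ is stabilising. By (b), this reading is false in general, since (5) does not involve $p$. Suppose it is true for all systems with a given network, $|A|$, $\gamma$ and finite $p\ge2$. The rates in question form an open set, so (b) forces them all to satisfy (6). Thus, for $p\ge2$, Theorem 1 proves the stronger reading for all data for which it is valid.

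For $p=1$, the stronger reading holds when the $f_n$ are equal, by Proposition 1, and can fail otherwise (Section 6). We do not determine the optimal threshold for $1\le p<2$.

**Proposition 3.** *There is a system that, for every $p\in[2,\infty]$, satisfies (i)–(iii) of Theorem 2 apart from the condition on $\bar\kappa_p$, and is not $\mathcal L_p$ stable in expectation from $w$ to $W$ at any rate.*

**PROOF:** See Appendix E. ∎

## 6 Numerical examples

**Many links.** Take ten nodes with three links each, and $f_{n,i}=0.8$. For $p\le2$, condition (6) reads $\lambda>25(|A|+\gamma)$. By (8), the conditions of [1] require $\lambda>57(|A|+\gamma)$.

**The constants of the batch reactor in [1].** Here $p=N=2$, $|A|=8.8$ and $\gamma^2=472.68$, and the link probabilities are $(0.3,0.8)$ and $(0.75,0.8)$. The threshold in (6) is about $407.2$. At $\lambda=350$, we have $\rho_\lambda\approx0.22$, and (5) holds with its second left-hand side near $0.75$. Nevertheless, by Proposition 2, some system with these constants is not $\mathcal L_2$ stable in expectation at that rate. This says nothing against the reactor itself, but certifying a lower rate for it requires more information than these constants.

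**Unequal nodes.** Take two single-link nodes with $f_1=0.1$ and $f_2=1$, and let $A=0$, $\gamma=1$, $p=1$. Then (5) reads $\lambda>S=12$, whereas Proposition 2 gives a counterexample at each $\lambda<20$. Updating node 1 alone takes 20 transmissions on average. So the formula $\mathbb ET=S$ of [1, Lemma 1] does not extend to unequal $f_n$.

## 7 Conclusions

For finite $p$, the main stability theorem of [1] follows from one balance between the error energy supplied by the flow and that removed by transmissions. The resulting threshold depends on the network only through the number of nodes and the weakest link, and it is optimal over the class for $p\ge2$. The statement does not hold for $p=\infty$.

## Appendix A. Proof of Theorem 1

We begin with the energy balance. For Theorem 1 it is applied with $U=|e|$ and $V=|e|^p$.

**Lemma 1.** *Let $p\in[1,\infty)$, $t>0$ and $\alpha,b,C,\delta\ge0$, with $c:=\lambda\delta-p\alpha>0$. Let $U,V\ge0$ be causal and absolutely continuous between transmissions, with $V(0)$ deterministic. Put $D_k=V(t_k)-V(t_k^+)$, and suppose that*
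$$\int_0^s\dot V\le p\|U\|_s^{p-1}\big(\alpha\|U\|_s+b\big)\qquad(0\le s\le t),\tag{A.1}$$
$$|D_k|\le C\,U(t_k)^p,\qquad \mathbb E\{D_k\mid\mathcal F_k,\tau_k\}\ge\delta\,U(t_k)^p\qquad(k\ge0).\tag{A.2}$$
*Then $(\mathbb E\|U\|_t^p)^{1/p}\le(V(0)/c)^{1/p}+pb/c$.*

**PROOF:** The gap $\tau_k$ is independent of $\mathcal F_k$ and has density $\lambda\Pr\{\tau_k\ge s\}$. Hence every causal $Z\ge0$ satisfies
$$\mathbb EZ(t_k)=\lambda\,\mathbb E\int_0^\infty\Pr\{\tau_k\ge s\}\,\varphi_k(s,\mathcal F_k)\,ds=\lambda\,\mathbb E\int_{t_{k-1}}^{t_k}Z.\tag{A.3}$$

Fix $R>0$ and let $\sigma$ be the largest $s\le t$ with $\|U\|_s\le R$. Put $X=(\mathbb E\|U\|_\sigma^p)^{1/p}$, which is finite. The indicator of $\{s\le\sigma\}=\{s\le t,\ \|U\|_s\le R\}$ is causal. Summing (A.3) over $k$ with $Z(s)=U(s)^p\mathbf 1_{\{s\le\sigma\}}$ gives
$$\mathbb E\sum_{t_k\le\sigma}U(t_k)^p=\lambda X^p.\tag{A.4}$$

Since $V(\sigma^+)\ge0$, on each sample path we have
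$$\sum_{t_k\le\sigma}D_k\le V(0)+\int_0^\sigma\dot V\le V(0)+p\alpha\|U\|_\sigma^p+pb\|U\|_\sigma^{p-1}.$$
By (A.2) and (A.4), the expectation of the left side can be taken term by term. The event $\{t_k\le\sigma\}$ is determined by $(\mathcal F_k,\tau_k)$, so this expectation is at least $\lambda\delta X^p$. On the right, Jensen's inequality gives $\mathbb E\|U\|_\sigma^{p-1}\le X^{p-1}$. Therefore
$$cX^p\le V(0)+pbX^{p-1}.$$
Either $X\le(V(0)/c)^{1/p}$, or division by $cX^{p-1}$ gives $X\le(V(0)/c)^{1/p}+pb/c$. Let $R\to\infty$ and use monotone convergence. ∎

We now check (A.1) and (A.2) for $U=|e|$ and $V=|e|^p$, with $t$ fixed.

*Flow.* By (ii), $|\dot e|\le|A||e|+|G(x)|+|E||w|$ between transmissions. With (7), this gives, for $s\le t$,
$$\|\dot e\|_s\le\alpha\|e\|_s+b,\qquad \alpha:=|A|+\gamma,\quad b:=K|x(0)|+(\gamma+|E|)\|w\|_t.\tag{A.5}$$
Since $\dot V\le p|e|^{p-1}|\dot e|$ almost everywhere, Hölder's inequality yields (A.1).

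*Jumps.* For a fixed vector $v$, we have $|Q(k)v|\le|v|$ and
$$\mathbb E|Q(k)v|^2=\sum_{n,i}\Big(1-\frac{f_{n,i}}N\Big)|v_{n,i}|^2\le(1-q)|v|^2.$$
If $p\ge2$, then $\mathbb E|Q(k)v|^p\le|v|^{p-2}\,\mathbb E|Q(k)v|^2\le(1-q)|v|^p$. If $p\le2$, concavity gives $\mathbb E|Q(k)v|^p\le(1-q)^{p/2}|v|^p\le(1-pq/2)|v|^p$. The vector $e(t_k)$ is determined by $(\mathcal F_k,\tau_k)$, which is independent of $Q(k)$. So (A.2) holds with $C=1$ and $\delta=q\min\{1,p/2\}$.

*Conclusion.* The inequality $c=\lambda\delta-p\alpha>0$ is exactly (6). Lemma 1 and (7) give
$$\big(\mathbb E\|(G(x),e)\|_t^p\big)^{1/p}\le(1+\gamma)\Big(\frac{|e(0)|}{c^{1/p}}+\frac{pb}c\Big)+K|x(0)|+\gamma\|w\|_t.$$
The right side is linear in $|e(0)|$, $|x(0)|$ and $\|w\|_t$, with coefficients independent of $t$. The left side is at least $\mathbb E\|(G(x),e)\|_t$, so (4) holds. Finally, $\rho_\lambda\to0$ as $\lambda\to\infty$, so every sufficiently large rate satisfies both (5) and (6). ∎

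## Appendix B. Proof of Proposition 1

We sum the norm along the reset dynamics, as is done for round robin in [3]. Put $\Phi_0=I$, $\Phi_j=Q(j-1)\cdots Q(0)$, and
$$\nu(v)=\mathbb E\sum_{j\ge0}|\Phi_jv|.$$
Since $|\Phi_j|\le1$ and $\Phi_j=0$ for $j\ge T$, the function $\nu$ is a norm with $\nu(v)\le|v|\,\mathbb ET$. The $Q(k)$ are i.i.d., so conditioning on the first factor gives $\nu(v)=|v|+\mathbb E\nu(Q(k)v)$.

Take $U=|e|$ and $V=\nu(e)/\mathbb ET$. Then (A.2) holds with $C=1$ and $\delta=1/\mathbb ET$. Also $\dot V\le\nu(\dot e)/\mathbb ET\le|\dot e|$, so (A.5) gives (A.1) with $p=1$. Lemma 1 applies when $\lambda>\alpha\,\mathbb ET$. Since $V(0)\le|e(0)|$, we conclude as in Appendix A. ∎

## Appendix C. Proof of Theorem 2

Take $U=W$ and $V=W^p$. We use the following consequence of the gradient formula [8, Theorem 2.5.1]. If $F$ is locally Lipschitz, then
$$\limsup_{h\downarrow0}\frac{F(e+hv)-F(e)}h\le\limsup_{e'\to e}\langle\nabla F(e'),v\rangle,$$
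where $e'$ ranges over the points of differentiability outside any prescribed null set.

Apply this with $F=W(k,\cdot)$ and $v=\mathbf g(x,e,w)$. By (ii) and the continuity of $\mathbf g$, we get $\dot U\le LU+|\tilde y|$ almost everywhere. Hölder's inequality and (iii) then give (A.1) with $\alpha=L+\gamma$ and $b=K|x(0)|+\gamma\|w\|_t$.

For fixed $v$, (3) and $|Q(k)v|\le|v|$ give
$$W(k+1,Q(k)v)\le\frac{a_2}{a_1}W(k,v),\qquad \mathbb E\,W(k+1,Q(k)v)^p\le\bar\kappa_pW(k,v)^p.$$
So (A.2) holds with $C=(a_2/a_1)^p$ and $\delta=1-\bar\kappa_p$. Stability follows from Lemma 1, because $V(0)\le a_2^p|e(0)|^p$ and $\|G(x)\|_t\le\gamma\|U\|_t+b+|E|\|w\|_t$.

For $\lambda>L/(1-\bar\kappa)$, the second left-hand side in (9) is at most $\gamma/(\lambda(1-\bar\kappa)-L)$, which tends to zero as $\lambda\to\infty$. ∎

## Appendix D. Proof of Proposition 2

Let $\xi$ be a coordinate of $e$ on a link with the smallest success probability. For $M>0$ and scalar $x,w$, consider
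$$\dot x=M(\xi-x),\qquad\dot\xi=a\xi+\gamma x+w,\tag{D.1}$$
with the other coordinates of $e$ constant between transmissions.

This system fits Section 2. Take $g_{\rm p}=0$ and $g_{\rm c}=0$, so that $e=(\hat y,\hat u)$ and $\mathbf g$ consists of the holding functions. Let $x$ be the plant state if $\xi$ belongs to $\hat u$, and the controller state otherwise. Give the unused state decoupled stable dynamics.

Let $\mathbf v$ be the unit vector of the coordinate $\xi$. Item (ii) holds with $A=aI$, $G(x)=\gamma|x|\mathbf v$ and $E=\mathbf v$. Item (iii) holds with gain $\gamma$ for every $p\in[1,\infty]$, because the impulse response $M\exp(-Ms)$ from $\xi$ to $x$ has integral one.

The characteristic polynomial of (D.1) is $\chi(s)=s(s-a)+M(s-a-\gamma)$. Since $\chi(0)<0$, it has one negative root and one positive root $r$. If $0<s<a+\gamma$, then $\chi(s)<0$ for large $M$, and hence $r>s$. In case (b), we may therefore choose $M$ so that $r>\lambda q/p$. In case (a), take $M=1$ and read $1/p$ as zero, so that $r>\lambda q/p$ for every $\lambda$.

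Without resets, the response $\xi_0$ to $w=1$ from the zero state has Laplace transform $(s+M)/(s\chi(s))$. Its residue at $r$ is positive. Hence $\|\xi_0\|_h\ge c_0\exp(rh)$ for some $c_0>0$ and all large $h$.

Put $m=\lceil\exp(\lambda qh)\rceil$, $z(0)=0$ and $w=\mathbf 1_{[0,mh]}$. The off-diagonal coefficients of (D.1) are non-negative, so its flow preserves the entrywise order. Resets preserve non-negativity, so $x,\xi\ge0$ throughout. Consequently, on any reset-free subinterval of $[0,mh]$ of length $h$, the signal $\xi$ dominates a translate of $\xi_0$.

The resets of $\xi$ form a Poisson process of rate $\lambda q$. At least one of the $m$ consecutive intervals of length $h$ is therefore reset-free with probability $1-(1-\exp(-\lambda qh))^m\ge1/2$. Thus
$$\mathbb E\|e\|_{mh}\ge\frac{c_0}2\exp(rh),\qquad \|w\|_{mh}\le(2h)^{1/p}\exp(\lambda qh/p).$$
The ratio is unbounded as $h\to\infty$, which rules out (4). ∎

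## Appendix E. Proof of Proposition 3

Take one node, always scheduled, with two scalar links $e_1,e_2$, each with success probability $f=0.998$. Put $\xi=100e_1-99e_2$ and $\zeta=e_1-e_2$, so that $e_1=\xi-99\zeta$ and $e_2=\xi-100\zeta$. Choosing holding functions as in Appendix D, let
$$\dot x=-x,\qquad\dot\xi=w,\qquad\dot\zeta=-|w|\zeta,\qquad W=|\xi|+100|\zeta|.$$
Items (ii) and (iii) hold with $L=0$, $G=0$, $|\tilde y|=|w|$ and $\gamma=1$.

We have $|e_1|,|e_2|\le W(e)$, $W(e_1,0)=200|e_1|$ and $W(0,e_2)=199|e_2|$. So (3) holds with $\kappa_k=0$ when both links succeed and $\kappa_k=200$ otherwise, since $\mathbb E\kappa_k=200(1-f^2)<0.8$.

Given $\lambda$, start from zero and apply $w=M:=20\lambda$ up to a time $t$ chosen below. Call a block of $m+1$ consecutive transmissions *bad* if both links succeed at the first, only link 2 succeeds at the other $m$, and each is followed by a gap of at least $2/M$. Such a gap has probability $\exp(-0.1)$, and $f(1-f)\exp(-0.1)>10^{-3}$. So a block is bad with probability at least $1000^{-(m+1)}$.

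In a bad block completed before $t$, we have $e_1\ge1$ at the end of the first gap. From a state $e=(v,0)$ with $v\ge0$, the flow gives, after time $s\ge1/M$,
$$e_1=100v+Ms-99v\exp(-Ms)\ge50v.$$
Hence $W\ge e_1\ge50^m$ on a part of the last gap of length $1/M$.

Consider the first $J=1000^{m+1}$ disjoint blocks, which are independent. At least one is bad with probability at least $1-\exp(-1)$. By Markov's inequality, all of them are completed before $t:=4(J(m+1)+1)/\lambda$ with probability at least $3/4$. Both events occur with probability at least $1/3$. For $p\in[2,\infty]$, it follows that
$$\mathbb E\|W\|_t\ge\tfrac13M^{-1/p}\,50^m,\qquad\|w\|_t=Mt^{1/p}=O\big(\sqrt m\,1000^{m/2}\big).$$
Since $\sqrt{1000}<50$, the ratio is unbounded as $m\to\infty$. ∎
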